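# Recentering after multiple cuts in the analytic center cutting plane method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an approximate analytic center of a polytope with $m$ constraints in $\mathbb R^n$ after $p$ central cuts have been added. Goffin and Vial showed that, once their restoration direction is known, $O(p\log(p+1))$ damped Newton steps suffice. We prove that, from the same direction and for a small fixed centering tolerance, $O(\sqrt p)$ steps suffice. Like the restoration step, each step involves one scaled normal matrix and an auxiliary problem in $p$ variables. These auxiliary problems take $O(\sqrt p\log(p+1))$ Newton iterations in total. The bounds do not depend on $m$, $n$ or the data, and hold for the primal, dual and primal-dual scalings.

For $p\le n$ we also give a randomized variant that makes only $O(\log(p+1))$ passes over the old constraints and otherwise reads single columns. Given the restoration direction and the inverse of the old normal matrix, it recenters in $O((mn+n^2p)\log m)$ arithmetic operations, with probability at least $1-1/m$.

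Finally, we consider deterministic methods that access the constraints through products, scaled solves and single columns. With at most $\ell$ vectors per pass and $\ell$ columns between passes, they need $\Omega(\sqrt p)$ passes on instances of size polynomial in $p$ and $\ell$.

**Keywords** Analytic center, Cutting plane method, Multiple cuts, Target following, Partial updating.

## 1 Introduction

The analytic center cutting plane method (ACCPM) [4, 5] queries an oracle at the center of a polytope, adds the cuts it receives, and computes a new center. When the oracle returns $p$ cuts at once, the old center lies on $p$ new hyperplanes and Newton's method cannot be restarted from it. Ye [20] analyzed this situation with a direction of Mitchell and Todd [13], and the case $p=2$ was treated in [6].

Goffin and Vial [7] obtained a restoration direction from a concave problem in $p$ variables. They proved that, after a step along it, $O(p\log(p+1))$ damped Newton steps recover the center [7, Theorem 5.4]. Mitchell and Ramaswamy [12] reached the same order by modifying the cuts. Péton and Vial [17] extended the analysis to the homogeneous method, with a factor that in general depends on the data. We know of no smaller published bound for this problem.

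General interior point theory does give more. Target following [8], started at the restoration point, leads to $O(\sqrt p\log(p+1))$ Newton steps; see also [3] for square root bounds in terms of the initial potential gap. We regard this estimate as implicit in the literature and take it as the one to improve. Steps that stay in Dikin's ellipsoids of the new polytope cannot improve it on any instance (Remark 5.2).

In this paper we prove a bound of $O(\sqrt p)$ steps (Theorem 5.2). Each step linearizes the old constraints only. The new ones are handled in a problem with $p$ variables, so their slacks can change by large factors in a single step. Keeping part of a problem exact inside a Newton step is the idea of proximal path following [19]. Here it allows the square root of the weight of the cuts to grow linearly. As in [7], the computation of the restoration direction, which depends on the data, is not part of the count. All later work in dimension $p$ is bounded independently of the data.

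We then show that most steps need not visit all the old constraints. For $p\le n$, a working set of size $O(p)$ and a random sketch reduce the number of passes to $O(\log(p+1))$ (Theorem 6.3). The recovery then costs a logarithmic factor more than forming the restoration step by dense linear algebra. We use Karmarkar's partial updating [10], with a quadratic count of the updates as in [11], and the sketch of [2]. Sketches were used to detect moving slacks in [1], where linear programs are solved in $\tilde O(mn+n^3)$ time. Jiang, Kyng and Zöcklein [9] recently solved linear programs in matrix multiplication time, recentering with one inversion and $\tilde O(m^2)$ further operations per long step. Such methods have a better exponent than ours when $m$, $n$ and $p$ are comparable. Our operation count is of interest when $p$ is small relative to $n$, or $m$ is large.

The last result (Theorem 7.2) shows that the order $\sqrt p$ is optimal for deterministic methods in a query model, even with many right-hand sides per step. Lower bounds for particular families of interior point methods are given in [18]. Our proof uses a resisting oracle in the manner of [14].

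## 2 Analytic center cutting plane method

### 2.1 Analytic center

Products, quotients and square roots of vectors are componentwise. We write $e$ for the vector of ones, $e_i$ for a unit coordinate vector, and $\|\cdot\|$ for the Euclidean norm.

Let $A\in\mathbb R^{n\times m}$ have full row rank and columns $a_i$. A *$\theta$-center* of the polytope $\{y:A^Ty\le c\}$ is a triple $(x,y,s)$ with

$$Ax=0,\qquad A^Ty+s=c,\qquad x,s>0,\qquad \|e-xs\|\le\theta .$$

For $\theta=0$, $y$ is the analytic center, the maximizer of $\sum_i\log s_i$.

A *scaling* is a vector $d>0$. We put $D=\operatorname{diag}(d)$ and $H=AD^2A^T$. The primal, dual and primal-dual scalings are $d=x$, $d=1/s$ and $d=\sqrt{x/s}$.

### 2.2 Central cuts

Let $(x^0,y^0,s^0)$ be a $\theta$-center. The oracle returns the cuts $B^Ty\le B^Ty^0$, with $B\in\mathbb R^{n\times p}$, and we assume that the new polytope has an interior point. Its primal and dual equations are

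$$Ax+B\beta=0,\qquad A^Ty+s=c,\qquad B^Ty+\gamma=B^Ty^0. \tag{1}$$

They hold at the old center with $\beta=\gamma=0$. We seek a positive solution $(x,\beta,s,\gamma)$ with $\|(e-xs,\,e-\beta\gamma)\|\le\theta$.

Let $d^0$ be one of the three scalings at $(x^0,s^0)$, let $H_0$ be its normal matrix, and put $V_0=B^TH_0^{-1}B$. The restoration direction of [7] is defined by the maximizer of $\sum_j\log\beta_j-\frac p2\beta^TV_0\beta$. An approximation is enough for us.

**Assumption 2.1** *We are given $\hat\beta>0$ such that $\|e-p\,\hat\beta(V_0\hat\beta)\|\le\theta$.*

Section 6 of [7] computes such a vector from $V_0$ alone.

Throughout Sections 3–6,

$$0<\theta\le\tfrac1{16},\qquad \eta=4\theta,\qquad K=\lceil 5\sqrt p/\eta\rceil,\qquad \tau_k=k/K .$$

The center we return has the same tolerance as the one we start from, so ACCPM can run with this $\theta$ from the outset.

## 3 Some useful properties

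We measure the fit of a scaling to a positive pair $(x,s)$ by

$$\delta_i=\max\{|x_i/d_i-1|,\ |s_id_i-1|\},\qquad \delta(x,s;d)=\max_i\delta_i .$$

If $|w-1|\le\frac14$, then

$$|\sqrt w-1|=\frac{|w-1|}{1+\sqrt w}\le\tfrac59|w-1|. \tag{2}$$

Hence, if $|x_is_i-1|\le\frac14$, all three scalings have $\delta_i\le|x_is_i-1|$, and the primal-dual scaling has $\delta_i\le\frac59|x_is_i-1|$.

**Lemma 3.1** *Assume $\delta(x,s;d)\le\eta$ and $\omega:=(\|u\|^2+\|v\|^2)^{1/2}\le\eta$. Then $x^+=x+du$ and $s^+=s+v/d$ are positive, and*

$$\|x^+s^+-xs-(u+v)\|\le2\eta\omega .$$

**Proof** The entries of $x^+/d$ and $s^+d$ are at least $1-2\eta>0$. Moreover

$$x^+s^+-xs-(u+v)=(sd-e)u+(x/d-e)v+uv. \tag{3}$$

The norm of the right-hand side is at most $\sqrt2\,\eta\omega+\omega^2/2\le2\eta\omega$. ■

**Lemma 3.2** *For nonnegative vectors $\beta,\gamma,\beta^+,\gamma^+$,*

$$(\beta^+-\beta)^T(\gamma^+-\gamma)\le\big\|\sqrt{\beta^+\gamma^+}-\sqrt{\beta\gamma}\big\|^2 .$$

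**Proof** Expand both sides and use $\beta_j^+\gamma_j+\beta_j\gamma_j^+\ge2(\beta_j\gamma_j\beta_j^+\gamma_j^+)^{1/2}$. ■

## 4 Multiple central cuts

A *step* from a solution of (1) is determined by a scaling $d$, a right-hand side $r\in\mathbb R^m$ and a new vector $\beta^+$. With

$$V=B^TH^{-1}B,\qquad q=B^TH^{-1}ADr,$$

it is given by

$$\begin{aligned}
&\Delta y=-H^{-1}\big(ADr+B(\beta^+-\beta)\big),\qquad v=-DA^T\Delta y,\qquad u=r-v,\\
&x^+=x+du,\quad y^+=y+\Delta y,\quad s^+=s+v/d,\quad \gamma^+=\gamma+q+V(\beta^+-\beta).
\end{aligned} \tag{4}$$

As before, $\omega^2=\|u\|^2+\|v\|^2$.

**Lemma 4.1** *The step preserves (1). If $\beta,\gamma,\beta^+,\gamma^+\ge0$, then*

$$\omega^2\le\|r\|^2+2\big\|\sqrt{\beta^+\gamma^+}-\sqrt{\beta\gamma}\big\|^2 .$$

**Proof** We have $ADu=ADr+H\Delta y=-B(\beta^+-\beta)$, as well as $v/d=-A^T\Delta y$ and $\gamma^+-\gamma=-B^T\Delta y$. This gives (1). Next,

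$$u^Tv=-\Delta y^TADu=-(\gamma^+-\gamma)^T(\beta^+-\beta).$$

Now use $\omega^2=\|r\|^2-2u^Tv$ and Lemma 3.2. ■

The effect of the cuts on the old variables thus depends on the absolute change of $\sqrt{\beta\gamma}$. The relative changes of $\beta$ and $\gamma$ play no role. At step $k$ we therefore aim at $\beta^+\gamma^+=\tau_{k+1}^2e$. This is the optimality condition of

$$\max_{\beta^+>0}\Big\{\tau_{k+1}^2\sum_j\log\beta^+_j-(\gamma+q-V\beta)^T\beta^+-\tfrac12\beta^{+T}V\beta^+\Big\},$$

which has the form of the restoration problem with a linear term added. We solve it approximately, using only $V$ and $q$.

**Inner loop of step $k$** Let $J=\lceil K/k\rceil$. For $j=1,\dots,J+1$:

1. Put $\tau=\tau_k+\min\{j,J\}/(JK)$. Put $\sigma=1/J$ if $j\le J$, and $\sigma=0$ if $j=J+1$.
2. Choose $\lambda>0$ with $\delta(\beta/\tau,\gamma/\tau;\lambda)\le\eta$.
3. Add to $(\beta,\gamma)$ the solution of
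$$\Delta\gamma=\sigma q+V\Delta\beta,\qquad \Delta\beta/\lambda+\lambda\Delta\gamma=\tau e-\beta\gamma/\tau. \tag{5}$$

System (5) reduces to one with the positive definite $p\times p$ matrix $V+\operatorname{diag}(\lambda)^{-2}$. The values of $\sigma$ sum to one, so the final pair $(\beta^+,\gamma^+)$ satisfies the last equation of (4).

The complete scheme is the following.

**Restoration** From the old center, with $\beta=\gamma=0$, take the step with $d=d^0$, $r=0$ and $\beta^+=(\sqrt p/K)\hat\beta$. This is the step of [7], with length $\sqrt p/K$.

**Basic step** For $k=1,\dots,K-1$, choose $d$ with $\delta(x,s;d)\le\eta$, put $r=e-xs$, run the inner loop, and take the step (4).

**Termination** Take two more steps with $r=e-xs$ and $\delta(x,s;d)\le\eta$, each with a single inner iteration in which $\tau=\sigma=1$. These are ordinary Newton steps for the matrix $(A,B)$.

## 5 Convergence analysis

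### 5.1 The auxiliary problem

The next lemma allows any scaling $d$ and any small right-hand side. We need this freedom in Section 6.

**Lemma 5.1** *Let $1\le k<K$ and $\beta,\gamma>0$. Assume $\|e-\beta\gamma/\tau_k^2\|\le\eta/4$ and $\|r\|\le\eta/2$. Then the inner loop is well defined and returns $\beta^+,\gamma^+>0$ with*

$$\|e-\beta^+\gamma^+/\tau_{k+1}^2\|\le\eta/4 .$$

*The resulting step (4) has $\omega\le\eta$.*

**Proof** We show by induction that each inner iteration ends with a positive pair and with $\|e-\beta\gamma/\tau^2\|\le\eta/2$.

Let $j\le J$, and let $\tau_-$ be the previous value of $\tau$, with $\tau_-=\tau_k$ for $j=1$. Since $J\tau\ge Jk/K\ge1$, we have

$$\sigma\le\tau,\qquad 1-\tau_-/\tau\le1/K. \tag{6}$$

At the start of the iteration, therefore,

$$\|e-\beta\gamma/\tau^2\|\le\eta/2+\sqrt p\,(1-\tau_-^2/\tau^2)\le\eta/2+2\sqrt p/K\le0.9\,\eta. \tag{7}$$

In particular, each of the three scalings of the pair $(\beta/\tau,\gamma/\tau)$ is a valid choice of $\lambda$.

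Put $z=DA^TH^{-1}B\Delta\beta$. Then $\|z\|^2=\Delta\beta^TV\Delta\beta$ and $r^Tz=q^T\Delta\beta$, so

$$\Delta\beta^T\Delta\gamma=\sigma r^Tz+\|z\|^2\ge-\sigma^2\|r\|^2/4 .$$

The vectors $u'=\Delta\beta/(\tau\lambda)$ and $v'=\lambda\Delta\gamma/\tau$ have sum $e-\beta\gamma/\tau^2$. By (6) and (7),

$$\|u'\|^2+\|v'\|^2\le0.81\,\eta^2+\frac{\sigma^2\|r\|^2}{2\tau^2}\le\big(0.81+\tfrac18\big)\eta^2\le\eta^2 .$$

Lemma 3.1, applied to $(\beta/\tau,\gamma/\tau)$, gives positivity and a new residual of norm at most $2\eta^2\le\eta/2$.

For $j=J+1$, $\tau$ does not change and $\sigma=0$. The same computation gives $\|u'\|^2+\|v'\|^2\le\eta^2/4$, and a final residual of norm at most $\eta^2\le\eta/4$.

Finally, by (2) and $\tau_k,\tau_{k+1}\le1$,

$$\big\|\sqrt{\beta^+\gamma^+}-\sqrt{\beta\gamma}\big\|\le\frac{\sqrt p}K+2\cdot\frac59\cdot\frac\eta4\le\frac\eta2 .$$

Lemma 4.1 yields $\omega^2\le\frac34\eta^2$. ■

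### 5.2 Recovering the new analytic center

**Theorem 5.2** *Let $0<\theta\le1/16$ and let Assumption 2.1 hold. After the restoration step, the scheme reaches a $\theta$-center of the new polytope in*

$$K+1=\Big\lceil\frac{5\sqrt p}{4\theta}\Big\rceil+1$$

*steps. These steps contain at most $K(3+\log K)$ inner iterations in total, each a linear system of order $p$. The primal, dual or primal-dual scaling may be used at every step.*

*For $\theta=1/16$, this is $\lceil20\sqrt p\rceil+1$ steps and $O(\sqrt p\log(p+1))$ inner iterations.*

**Proof** After the restoration step, $\beta\gamma/\tau_1^2=p\,\hat\beta(V_0\hat\beta)$, which is within $\eta/4$ of $e$. In particular $\gamma>0$. By Lemma 4.1, this step has

$$\omega^2\le2\beta^T\gamma\le2(1+\theta)p/K^2\le(0.3\,\eta)^2 .$$

Since $\delta(x^0,s^0;d^0)\le\eta/4$, Lemma 3.1 gives $x,s>0$ and

$$\|e-xs\|\le\eta/4+0.6\,\eta^2. \tag{8}$$

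Thus, for $k=1$, the variables are positive and

$$\|e-xs\|\le\eta/2,\qquad\|e-\beta\gamma/\tau_k^2\|\le\eta/4. \tag{9}$$

Suppose this holds for some $k<K$. Each of the three scalings then has $\delta\le\eta$. Lemma 5.1 gives the second inequality for $k+1$, together with $\omega\le\eta$. Since $u+v=e-xs$, Lemma 3.1 gives positivity and $\|e-x^+s^+\|\le2\eta^2\le\eta/2$. So (9) holds up to $k=K$, where $\tau_K=1$.

At that point the residual of the enlarged system has norm at most $0.6\,\eta$. In an ordinary Newton step for $(A,B)$, the scaled primal and dual directions are orthogonal and add up to the residual. Hence $\omega$ equals the norm of the residual, and by Lemma 3.1 this norm is multiplied by at most $2\eta\le\frac12$. After two steps it is at most $0.15\,\eta<\theta$.

The number of inner iterations is

$$2+\sum_{k<K}\big(\lceil K/k\rceil+1\big)\le K(3+\log K).\qquad■$$

**Remark 5.1** Each inner iteration amounts to one Newton system for $(A,B)$, with scaling $(d,\lambda)$ and right-hand side $(\sigma r,\ \tau e-\beta\gamma/\tau)$. If all of them are charged as full Newton steps, the bound is $O(\sqrt p\log(p+1))$, the order given by target following. The gain of Theorem 5.2 is that only $O(\sqrt p)$ of them involve $A$.

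**Remark 5.2** At a restoration point of [7] with step length at most one, $\beta_j\gamma_j\le(1+\theta)/p$. At a $\theta$-center, $\beta_j\gamma_j\ge1-\theta$. A step within the primal and dual Dikin ellipsoids of the new polytope has $\|\Delta\beta/\beta\|\le1$ and $\|\Delta\gamma/\gamma\|\le1$, so it raises $\sum_j\log(\beta_j\gamma_j)$ by at most $2\sqrt p$. On every instance, at least $\frac12\sqrt p\,\log\frac{(1-\theta)p}{1+\theta}$ such steps are therefore needed. This is a distance argument of the kind developed in [16].

**Remark 5.3** The cuts are not modified, so bounds on the number of oracle calls that hold for $\theta$-centers are unaffected. For fixed $\theta$, by the Cauchy–Schwarz inequality, a run with $k$ calls and $P$ cuts in all takes $O(\sqrt{kP})$ steps.

## 6 Computing the steps

In this section $p\le n$ and $\theta=1/400$, so that $\eta=1/100$. We count real arithmetic operations, comparisons, square roots and random draws at unit cost.

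### 6.1 Working sets

We now correct the linearization error only for constraints whose slack has moved, and remove the remaining error in later phases. To *refresh* index $i$ means to set $d_i=\sqrt{x_i/s_i}$. The scaling starts at $d^0$ and changes in no other way.

After the restoration step, *phase 0* takes the steps $k=1,\dots,K-1$ of Section 4, with their inner loops and with the right-hand sides defined below.

We then append $B$ to $A$, give the new constraints their primal-dual scaling, and write $A,c,x,s,d$ for the enlarged objects. In the *later phases* a step is (4) without the terms in $B$. There $u^Tv=0$ and $\omega=\|r\|$. A new phase is started as long as the enlarged system has $\|e-xs\|>\theta$.

Let $(\bar x,\bar y,\bar s)$ be the starting point of a phase, and let $L=\|e-\bar x\bar s\|$. The phase has $N=K-1$ steps if it is phase 0, and $N=\lceil3L/\eta\rceil$ steps otherwise. Put $b=(e-\bar x\bar s)/N$. For an index set $W$, we write $z_W$ for the vector $z$ with its entries outside $W$ set to zero.

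**Phase** Refresh every $i$ with $\delta_i>\eta/2$. Put $W_0=\emptyset$ and $\varepsilon^0=0$. For $t=1,\dots,N$:

1. Take a step with $r^t=b-\varepsilon^{t-1}_{W_{t-1}}$. Define its error by $\varepsilon^t=x^+s^+-xs-r^t$.
2. Obtain $W_t$ by adding to $W_{t-1}$ every $i\notin W_{t-1}$ with $|d_i(s_i^+-\bar s_i)|>\eta/6$.
3. Refresh every $i\in W_t$ with $\delta_i>\eta/2$.

**Lemma 6.1** *Every step has $\delta(x,s;d)\le\eta$ and $\omega\le\eta$. Every refresh leaves $\delta_i\le\eta/4$. Every phase has $N\le K$. A $\theta$-center is reached after $O(\log(p+1))$ phases and $O(\sqrt p)$ steps.*

**Proof** Consider a phase that starts with $\|e-\bar x\bar s\|_\infty\le\eta/3$ and has $\|b\|\le\eta/3$. By (8), phase 0 is of this kind. Let $u^t,v^t,\omega_t$ refer to step $t$, and let $\Omega=\sum_t\omega_t$.

We proceed by induction on $t$. Suppose that the steps up to $t$ have $\delta\le\eta$ and $\omega\le\eta$. Then $\|\varepsilon^l\|\le2\eta\omega_l\le2\eta^2$ for $l\le t$. Summing the definitions of the errors shows that, after step $t$,

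$$xs-e=(1-t/N)(\bar x\bar s-e)+\rho+\varepsilon^t_{W_t},\qquad \rho_i=\sum_{l\le t_i}\varepsilon_i^l, \tag{10}$$

where $t_i$ is the last $l\le t$ with $i\notin W_l$.

During the first $t_i$ steps, $d_i$ keeps its value from the start of the phase and $r_i^l=b_i$. Let $\bar u_i$ and $\bar v_i$ be the sums of $u_i^l$ and $v_i^l$ over these steps. Then $|\bar v_i|\le\eta/6$ and $\bar u_i+\bar v_i=t_ib_i$, so $|\bar u_i|\le\eta/2$. Identity (3), applied to the combined step with that value of $d_i$, gives

$$\rho_i=(\bar s_id_i-1)\bar u_i+(\bar x_i/d_i-1)\bar v_i+\bar u_i\bar v_i .$$

Since $\delta_i\le\eta/2$ at the start of the phase,

$$|\rho_i|\le\eta^2/2,\qquad |\rho_i|\le\eta\,(\bar u_i^2+\bar v_i^2)^{1/2}. \tag{11}$$

By (10), $\|e-xs\|_\infty\le\eta/3+\frac52\eta^2\le0.36\,\eta$. By (2), a refresh therefore leaves $\delta_i\le\eta/4$. Before the next step, the indices in $W_t$ have $\delta_i\le\eta/2$. The others have

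$$\delta_i\le\eta/2+\max\{|\bar u_i|,|\bar v_i|\}\le\eta .$$

Also $\|r^{t+1}\|\le\|b\|+2\eta\omega_t\le\eta/2$. In phase 0, Lemma 5.1 gives $\omega_{t+1}\le\eta$. In a later phase $\omega_{t+1}=\|r^{t+1}\|$, and by induction this is at most $2\|b\|\le\eta$. This completes the induction.

For $t=N$, relations (10), (11) and Minkowski's inequality give

$$\|e-xs\|_\infty\le\tfrac52\eta^2\le\eta/3,\qquad \|e-xs\|\le\eta\Omega+2\eta\omega_N\le3\eta\Omega .$$

At the end of phase 0 we also have $\|e-\beta\gamma\|\le\eta/4$. So each later phase starts as assumed.

The first later phase has $L\le3\eta^2K+\eta/4$, hence $N\le K$. In every later phase $\Omega\le2N\|b\|=2L$, so $L$ is multiplied by at most $6\eta<\frac12$. The bounds on the numbers of phases and steps follow. ■

**Lemma 6.2** *The total number of refreshes is $O(p)$. So is the sum over all phases of $|W_N|$.*

**Proof** Let $\mu_i$ be the sum of $(u_i^2+v_i^2)^{1/2}$ over all steps, including the restoration step. By Minkowski's inequality, $\|\mu\|$ is at most the sum of all the $\omega$, which is $O(\sqrt p)$.

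Initially and after each refresh, $\delta_i\le\eta/4$. A step changes $x_i/d_i$ by $u_i$ and $s_id_i$ by $v_i$. Each refresh of $i$ thus uses up at least $\eta/4$ of $\mu_i$. Likewise, each entry of $i$ into a working set uses up at least $\eta/6$.

The number $n_i$ of events of either kind is therefore an integer not exceeding $6\mu_i/\eta$. Hence $\sum_in_i\le\sum_in_i^2\le36\|\mu\|^2/\eta^2=O(p)$. ■

### 6.2 The cost of the recovery

**Theorem 6.3** *Let $p\le n$ and $\theta=1/400$. Suppose that $H_0^{-1}$ and the vector $\hat\beta$ of Assumption 2.1 are given. A $\theta$-center of the new polytope can be computed, without forming or factoring another normal matrix,*

1. *deterministically, in $O(mn\sqrt p+n^2p+p^3\log(p+1))$ operations;*
2. *with probability at least $1-1/m$, in $O((mn+n^2p)\log m)$ operations. This version makes $O(\log(p+1))$ passes over the columns of $A$, and otherwise reads $O(p^{3/2})$ single columns.*

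**Proof** We first count all the work except the test in item 2 of a phase.

*Passes.* At the start of a phase we compute $x$ and $s$, perform the refreshes, and form $ADb$. This costs $O(mn)$, apart from the refreshes themselves.

*Steps.* During a phase we store $y$ and the coordinates in the working set. After step $t$, a coordinate $i\notin W_{t-1}$ can be recovered in $O(n)$ operations from

$$s_i=c_i-a_i^Ty,\qquad x_i=\bar x_i+d_i\big(tb_i-d_i(s_i-\bar s_i)\big).$$

The vector $ADr^t$ differs from $ADb$ by a combination of $O(p)$ columns. A step without its inner loop therefore costs $O(n^2+np)=O(n^2)$.

*Refreshes.* We maintain $H^{-1}$ and $ADb$, and in phase 0 also $V$ and $(V+\operatorname{diag}(\lambda)^{-2})^{-1}$. A refresh changes each of these matrices by a term of rank one, at cost $O(n^2)$. Initializing them and appending $B$ cost $O(n^2p)$. By Lemma 6.2, the total is $O(n^2p)$.

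*Inner loops.* Start with $\lambda=\sqrt{\beta/\gamma}$. Reset $\lambda_j$ to $\sqrt{\beta_j/\gamma_j}$ only when its deviation exceeds $\eta$. By (2) and (7), a reset brings the deviation to at most $\eta/2$.

In one inner iteration, the deviation of index $j$ grows by at most $|u'_j|+|v'_j|+2/K$, where the last term accounts for the change of $\tau$, by (6). The sum over $j$ is $O(\sqrt p)$. There are thus $O(p\log(p+1))$ resets in all. Each reset and each inner iteration costs $O(p^2)$, for a total of $O(p^3\log(p+1))$.

The test in item 2 can be done with one product $A^Ty$ per step. This proves the first statement.

*The sketch.* For the second statement, consider the test after step $t$. Put $z_i=-d_ia_i^T(y-\bar y)$ for $i\notin W_{t-1}$, and $z_i=0$ otherwise. We must find all $i$ with $|z_i|>\eta/6$, and we know that $\|z\|\le\sum_{l\le t}\omega_l\le\eta K$.

Following [2], assign to each of the $m+p$ indices, independently, a uniform sign $\chi_i$ and a uniform bucket among $1296K^2$. For each bucket, maintain the vector $\sum\chi_id_ia_i$, summed over its current indices outside the working set. One inner product per bucket then gives the estimates

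$$\hat z_i=\chi_i\sum_{j\text{ in the bucket of }i}\chi_jz_j .$$

For fixed $z$, the error $\hat z_i-z_i$ has mean zero and variance at most $\eta^2/1296$. By Chebyshev's inequality, its absolute value exceeds $\eta/18$ with probability at most $\frac14$. Take the median of an odd number $R$ of independent copies. By Hoeffding's inequality, this probability falls to $\exp(-R/8)$.

We compute $z_i$ exactly whenever the median has absolute value at least $\eta/9$. If all errors are at most $\eta/18$, this finds every $i$ with $|z_i|>\eta/6$. It also examines only indices with $|z_i|\ge\eta/18$, of which there are at most $324K^2=O(p)$.

The run with exact tests is deterministic, so its $O(\sqrt p)$ vectors $z$ do not depend on the random choices. With $R=O(\log m)$, a union bound shows that all estimates for these vectors are accurate with probability at least $1-1/m$. On that event the two runs coincide, by induction on the steps.

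The bucket vectors are built once, in one pass, at cost $O(mnR)$. Updating them for refreshes and for changes of the working set costs $O(npR)$ in total. Each test costs $O((np+m)R)$. Since $p\le n<m$, all the costs add up to $O((mn+n^2p)\log m)$. ■

**Remark 6.1** With dense linear algebra, the restoration step already takes on the order of $mn+n^2p$ operations once $H_0^{-1}$ is known. Forming $H_0^{-1}$, once per call to the oracle, takes $O(mn^2)$ operations and is not included in Theorem 6.3. For comparison, recomputing the normal matrix at each damped Newton step of [7] gives $O(mn^2p\log(p+1))$.

## 7 A lower bound for deterministic methods

We use the following model. A method is given $B$, $c$ and the exact old center $(x^0,y^0,s^0)$. It learns about $A$ in two ways.

- In a *pass* of width $\ell$, it chooses a scaling $d$ and vectors $r_1,\dots,r_\ell\in\mathbb R^m$ and $z_1,\dots,z_\ell\in\mathbb R^n$. It receives all of $Ar_l$, $A^Tz_l$ and $(AD^2A^T)^{-1}z_l$.
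- Before the first pass, between passes and after the last one, it may make up to $\ell$ adaptive *local queries*. Each asks for one column of $A$ or for one vector $H_0^{-1}z$.

All other computation is free, including the solution of auxiliary problems. The columns of $A$ need not be normalized. A step of Section 4 takes three passes of width $p+1$.

**Lemma 7.1** *Let $N=150\kappa(p+1)^2$. Let $\mathcal R$ be a list of at most $\kappa$ vectors in $\mathbb R^N$, and let $M$ be a diagonal matrix. There are vectors $g,h$ orthogonal to $\mathcal R$ such that*

$$\|g\|^2=\|h\|^2=2p,\qquad g^Th=g^TMh=0 .$$

*Moreover, each of $h+g$ and $h-g$ is the sum of a nonnegative vector of 1-norm at most $5\sqrt p$ and a vector of Euclidean norm at most $\sqrt p/(p+1)$.*

**Proof** Split the coordinates into three equal blocks. In one block, let $\Pi$ be the orthogonal projector onto the span of the restrictions of the vectors of $\mathcal R$. Its trace is at most $\kappa$, so $\Pi_{ii}\le3\kappa/N$ for some $i$. Normalizing $(I-\Pi)e_i$ gives a unit vector $z$, supported in the block and orthogonal to $\mathcal R$, with

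$$\|z-e_i\|\le\sqrt{2\Pi_{ii}}\le\frac1{5(p+1)} .$$

Let $z_1,z_2,z_3$ be the vectors obtained from the three blocks. Two homogeneous linear equations in three unknowns have a nonzero solution. So there is $\mu\in\mathbb R^3$ with

$$\sum_l\mu_l=0,\qquad\sum_l\mu_l\,z_l^TMz_l=0,\qquad\sum_l|\mu_l|=2p .$$

Put $\alpha_l=\operatorname{sign}(\mu_l)\sqrt{|\mu_l|}$, $g=\sum_l\alpha_lz_l$ and $h=\sum_l|\alpha_l|z_l$. The stated equalities hold because the supports are disjoint. The coefficients of $h\pm g$ on $z_1,z_2,z_3$ are nonnegative, with sum at most $2\sqrt{6p}\le5\sqrt p$. Replacing each $z_l$ by its nearby coordinate vector gives the decomposition. ■

**Theorem 7.2** *Let $p\ge900$ and $\ell\ge1$. There are dimensions $n\ge p$ and $m$, bounded by a polynomial in $p$ and $\ell$, with the following property. Every deterministic method that always returns the $y$-part of a $\frac14$-center of the new polytope makes at least $\lfloor\sqrt p/30\rfloor$ passes of width $\ell$ on some instance of this size.*

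**Proof** Put

$$T=\lfloor\sqrt p/30\rfloor,\quad \kappa=2+T(2\ell+T+3),\quad N=150\kappa(p+1)^2,\quad n=p+T(3\ell+1)+2 .$$

*The instances.* The old polytope is

$$0\le y\le e,\qquad G^Ty\le e/p,$$

where $G\in\mathbb R^{n\times N}$ satisfies $Ge=0$ and $G^Te=0$. Thus $m=2n+N$, the center is $y^0=e/2$, and $H_0=8I+p^2GG^T$. All $p$ cuts have the same unit normal $w_1$, with $w_1^Te=0$.

Let $h_0\in\mathbb R^N$ have $p$ entries equal to $1$, $p$ entries equal to $-1$, and zeros elsewhere. We shall choose vectors $g_t,h_t\in\mathbb R^N$ and $w_{t+1}\in\mathbb R^n$ for $t=1,\dots,T$. Define

$$q_t=h_{t-1}-g_t,\qquad G_t=\sum_{j\le t}w_jq_j^T .$$

The two final instances are

$$G'=G_T,\qquad G''=G_T+w_{T+1}h_T^T .$$

We keep two lists, initially $\mathcal R=(e,h_0)$ in $\mathbb R^N$ and $\mathcal Z=(e,w_1)$ in $\mathbb R^n$. Each pair $g_t,h_t$ will be orthogonal to the current $\mathcal R$. Each $w_t$ will be a unit vector orthogonal to the current $\mathcal Z$. Each of these vectors joins its list once chosen. The vectors $e,h_0,g_1,h_1,\dots$ are then mutually orthogonal, and so are the $q_t$, with $\|q_t\|^2=4p$.

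*Local queries before pass $t$.* The columns of the cube are known. If column $i$ of $G$ is requested, return $(G_{t-1}+w_th_{t-1}^T)e_i$ and add $e_i$ to $\mathcal R$. If $H_0^{-1}z$ is requested, return

$$\Big(8I+4p^3\sum_{j\le t}w_jw_j^T\Big)^{-1}z$$

and add $z$ to $\mathcal Z$. Later vectors $g_j,h_j$ vanish at $i$, and later vectors $w_j$ are orthogonal to $z$. Both answers are therefore correct for $G'$ and for $G''$.

*Pass $t$.* Write $AD^2A^T=E+GMG^T$, with $E$ and $M$ positive and diagonal. We do the following.

1. Add to $\mathcal R$ the parts of $r_1,\dots,r_\ell$ that multiply $G$, and the vectors $Mq_1,\dots,Mq_{t-1},Mh_{t-1}$.
2. Choose $g_t,h_t$ by Lemma 7.1, and add $g_t$, $h_t$ and $Mq_t$ to $\mathcal R$.
3. Answer as if $G=G_t$.
4. Add the vectors $z_l$ and the returned solutions $\hat z_l$ to $\mathcal Z$, and choose $w_{t+1}$.

The choices of $\kappa$ and $n$ leave room for all the vectors in the two lists.

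Since $h_t^TMg_t=0$, the vector $h_t$ is orthogonal to $Mq_1,\dots,Mq_t$. So for either final matrix, $G-G_t$ is a sum of terms $wq^T$ in which $q$ is orthogonal to these vectors and to the relevant parts of the $r_l$, while $w$ is orthogonal to all $z_l$ and $\hat z_l$. The products are therefore correct. So are the solves, because

$$GMG^T\hat z_l=GMG_t^T\hat z_l=G_tMG_t^T\hat z_l .$$

If the method asks for a $T$-th pass, we are done. Otherwise it returns a point $y$, and we complete the construction with dummy passes. The method returns the same $y$ for $G'$ and for $G''$. It remains to show that no point is correct for both.

*The new centers.* In either instance, let $\xi=s/s^0$ be the relative old slacks at the exact new center. Put $\pi=1/\xi$, and let $\gamma$ be the common slack of the cuts there.

Since $A(1/s^0)=0$, we have $e^T\xi=m$. Stationarity of the new potential in the direction of $y^0$ gives $e^T\pi=m+p$. Hence

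$$\sum_i\frac{(\xi_i-1)^2}{\xi_i}=\sum_i\frac{(\pi_i-1)^2}{\pi_i}=\sum_i(\xi_i+\pi_i-2)=p. \tag{12}$$

With $\varrho=\|\xi-e\|$ we have $\xi_i\le1+\varrho$, so $\varrho^2/(1+\varrho)\le p$. Thus $\|\xi-e\|\le p+1$, and likewise $\|\pi-e\|\le p+1$.

Let $\xi_G$ and $\pi_G$ be the parts of these vectors that belong to $G$, and put $f_\pm=\sum_{t=1}^T(h_t\pm g_t)$. By Lemma 7.1, for $\zeta=\xi_G$ or $\zeta=\pi_G$,

$$-f_\pm^T(\zeta-e)\le5T\sqrt p+T\sqrt p\le p/5. \tag{13}$$

For $G'$, orthogonality gives $G'h_0=2p\,w_1$ and $G'(h_0+f_+)=0$. At the new center $y^c$ we have $\xi_G-e=-pG'^T(y^c-y^0)$ and $\gamma=-w_1^T(y^c-y^0)$. Therefore

$$2p^2\gamma=h_0^T(\xi_G-e)=-f_+^T(\xi_G-e)\le p/5,$$

so $\gamma\le1/(10p)$.

For $G''$, consider the direction $\Delta y=-\frac1p\sum_{t\le T+1}w_t$. It changes $\gamma$ by $1/p$ and $\xi_G$ by $h_0+f_-$. It changes the cube part of $\xi$ by a vector of norm $\sqrt{8(T+1)}/p$. The whole change $\Delta\xi$ has sum zero, so stationarity gives

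$$1/\gamma=-\pi^T\Delta\xi=-(\pi-e)^T\Delta\xi .$$

We have $1-\pi_i\le1$ and $\pi_i-1\le1+(\xi_i+\pi_i-2)$. With (12), this gives $-h_0^T(\pi_G-e)\le3p$. Using (13),

$$1/\gamma\le3p+p/5+(p+1)\sqrt{8(T+1)}/p\le4p,$$

so $\gamma\ge1/(4p)$. The two values of $\gamma$ differ by a factor of at least $5/2$.

At a $\frac14$-center, the Newton decrement $\nu$ of the logarithmic barrier is at most $\frac14$. The distance to the minimizer, in the local norm at that point, is at most $\nu/(1-\nu)\le\frac13$ [15, Theorem 4.1.13]. Each slack at the exact center is thus between $\frac23$ and $\frac43$ times its value at $y$. If $y$ were correct for both instances, the two values of $\gamma$ would differ by a factor of at most $2$. This is a contradiction. ■

**Remark 7.1** The randomized method of Theorem 6.3 fits this model with $\ell=O(p^{3/2}+p\log m)$. Indeed, its bucket vectors are products $Ar$. By the Woodbury formula, its solves reduce to $O(p)$ solves with $H_0$. Take $\ell=p^2$ and $p$ large. On the instances above, randomization then reduces the number of passes from $\Omega(\sqrt p)$ to $O(\log p)$.

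## 8 Conclusion

After $p$ central cuts and the restoration step of Goffin and Vial, an approximate analytic center can be recovered in $O(\sqrt p)$ steps of the same kind as the restoration step. For deterministic methods, this order cannot be improved in the model of Section 7. For $p\le n$, randomization reduces the number of passes over the old constraints to $O(\log(p+1))$.

The constants have not been optimized, and the methods have not been tested numerically. The lower bound concerns general polytopes, and we do not claim that its instances arise along a run of ACCPM. Deep cuts are not covered, and the computation of the restoration direction still depends on the data.
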